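# An Information-Theoretic Characterization of Exploration under an Unknown Shared Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ contextual bandits with $K$ arms that share an unknown representation from a class of size $e^L$. Each task applies its own head, taken from an arbitrary class. Existing guarantees multiply the complexity of every head by $K$, a factor that a learner who knows the representation does not pay. We determine when this factor can be removed, for known context distributions and action embeddings of fixed dimension. For every head class, the minimax suboptimality after $\Theta(T)$ rounds is, up to logarithmic factors, the sum of two single-task quantities. One is the estimation rate of the class from $T$ samples. The other is its *detection radius* from $T/K$ samples with a divergence budget of $L/M$. We also prove a regret bound and show that it is tight for sparse, parity and Hölder heads. The number of tasks needed to match a known representation can be polynomial, exponential, or one.

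## 1 Introduction

Sharing a representation can help a collection of bandit tasks in two ways. The tasks can split the cost of estimating it. Each task can also use it to explore a few directions in place of all $K$ arms. For general function classes, existing theory captures only the first effect.

Suppose the heads come from a finite class $\mathcal G$. Regression-based algorithms applied to the pooled tasks (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022) have regret per task and per round

$$
\tilde O\Big(\sqrt{K(\log|\mathcal G|+L/M)/T}\Big). \tag{1}
$$

If the representation is known and embeds the arms in $\mathbb R^k$, the rate is $\tilde O(\sqrt{k\log|\mathcal G|/T})$ (Zhu et al., 2022). The two rates differ by $\sqrt{K/k}$ however many tasks there are.

Yang et al. (2021) raised multi-task bandits with general representation classes as an open direction. Lu et al. (2022) proved a bound of the form (1) for linear heads, with the eluder dimension in place of $K$. Hu et al. (2021) had left the analogous gap open for linear representations. We ask whether the gap is real for general classes, and how many tasks it takes to close it.

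Our starting point is the analysis of out-of-distribution meta-learning by Liu (2025). It compares the joint law of parameters and data with a decoupled law whose data come from another environment. The divergence between the two splits into a mutual information and an environment mismatch. We take the other environment to be one in which a candidate representation leaves only noise unexplained. The mismatch is then the evidence that a task supplies against the candidate. Choosing among $e^L$ candidates requires $L/M$ nats per task, so a wrong candidate can hide whatever signal has mismatch below $L/M$. We show that this signal is the price of not knowing the representation. Our contributions are as follows.

- In Section 3.1, we prove a lower bound for every head class in terms of its estimation rate and its detection radius.
- In Section 3.2, we prove a matching upper bound. It needs no task diversity, convexity or entropy condition.
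- In Section 4, we extend the upper bound to regret and compute the rates. For parity heads, (1) is optimal up to exponentially many tasks. For sparse heads, we find the whole transition from (1) to the known-representation rate. For Hölder heads, one task suffices at long horizons.

## 2 Problem Formulation

### 2.1 Preliminaries

We write $D(\cdot\|\cdot)$ for the KL divergence and $I(\cdot\,;\cdot)$ for mutual information. The letters $c,C$ denote positive absolute constants. A *label with mean $t$* is a $\{\pm1\}$-valued variable with that mean. Its divergence from a fair label is

$$
\mathsf{kl}(t)=\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)}.
$$

This function is convex. It satisfies $t^2/2\le\mathsf{kl}(t)\le t^2$, and $\mathsf{kl}(\lambda t)\le\lambda^2\mathsf{kl}(t)$ for $\lambda\in[0,1]$. We also use the maximal inequality

$$
\mathbb E e^{X_j}\le1\ \text{ for all } j\le n\quad\Longrightarrow\quad \mathbb E\max_jX_j\le\log n. \tag{2}
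$$

### 2.2 Multi-Task Bandits with a Shared Representation

Let $\mathcal V$ be the unit ball of a norm on $\mathbb R^k$. A *head class* $\mathcal G$ is any nonempty set of maps $g:\mathcal Z\to\mathbb R^k$ with $|\langle v,g(z)\rangle|\le1$ for all $v\in\mathcal V$ and $z\in\mathcal Z$. The model includes a shared intercept: some $v_0\in\mathcal V$ has $\langle v_0,g(z)\rangle=1$ for all $g$ and $z$.

A *representation* $\theta=(\psi,\phi)$ consists of a context encoder $\psi:\mathcal X\to\mathcal Z$ and an action embedding $\phi:\mathcal X\times[K]\to\mathcal V$. The context set $\mathcal X$ is finite but arbitrarily large. Task $i\in[M]$ has mean reward

$$
f_i(x,a)=\big\langle\phi^*(x,a),\,g_i(\psi^*(x))\big\rangle .
$$

Constant maps $g_i$ give the linear heads of Lu et al. (2022). A known representation gives the model of Zhu et al. (2022).

The learner knows $\mathcal G$, the context distributions $\mu_1,\dots,\mu_M$, and a class $\Theta$ that contains $\theta^*=(\psi^*,\phi^*)$. It does not know $\theta^*$ or the heads $g_i\in\mathcal G$. In each of $T$ rounds, every task draws an independent context from $\mu_i$. The learner chooses one arm per task and receives conditionally independent rewards in $[-1,1]$ with means given by the $f_i$. By randomized rounding, we may assume that the rewards are labels.

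Let $\Delta_i(x,a)=\max_{a'}f_i(x,a')-f_i(x,a)$. The *average regret* is the mean of $\Delta_i$ over the $MT$ plays. The *suboptimality* of output policies $\hat a_1,\dots,\hat a_M$ is

$$
\frac1M\sum_{i=1}^M\mathbb E_{x\sim\mu_i}\Delta_i(x,\hat a_i(x)).
$$

Let $R^*(T)$ and $S^*(T)$ be the minimax expected average regret and suboptimality, maximized over $\mathcal X$, the $\mu_i$, and all $\Theta$ with $\log|\Theta|\le L$. The head class is held fixed. Returning the decision rules of a uniformly random round shows that $S^*(T)\le R^*(T)$. Throughout, $K,T\ge2$, $L\ge1$, and

$$
\kappa=L/M .
$$

### 2.3 Estimating and Detecting a Head

A *probe* is a pair $u=(z,v)\in\mathcal Z\times\mathcal V$. Its response under head $g$ is $h_g(u)=\langle v,g(z)\rangle$. A *design* $\nu$ is a finitely supported distribution on probes, and $\|\cdot\|_{q,\nu}$ is the $L_q(\nu)$ norm. For $q\in\{1,2\}$, the *estimation rate* is

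$$
\varepsilon_q(T)=\sup_\nu\ \inf_{\hat h}\ \sup_{g\in\mathcal G}\ \big(\mathbb E\|\hat h-h_g\|_{q,\nu}^q\big)^{1/q}.
$$

Here $\hat h$ may depend on $\nu$. It sees $T$ independent probes from $\nu$, each with a label of mean $h_g(u)$.

For detection, we dilute this experiment. A *record* consists of $u$ and a label with mean $h_g(u)$. With probability $1/K$, $u$ is drawn from $\nu$. Otherwise $u$ is a blank symbol $\bot$ with $h_g(\bot)=0$. Let $P_g$ be the law of a record, and let $Q$ be its law when the label is fair. For a finitely supported prior $\pi$ on $\mathcal G$, define the *mismatch* and the *detection radius* by

$$
\mathsf D_T(\pi,\nu)=D\big(\mathbb E_{g\sim\pi}P_g^{\otimes T}\,\big\|\,Q^{\otimes T}\big),
$$

$$
r_q(T,\kappa)=\sup\Big\{\big(\mathbb E_{g\sim\pi}\|h_g\|_{q,\nu}^q\big)^{1/q}:\ \mathsf D_T(\pi,\nu)\le\kappa\Big\}.
$$

The supremum is over $\pi$ and $\nu$. Neither $\varepsilon_q$ nor $r_q$ involves interaction, a representation class, or more than one task.

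If $W$ denotes the $T$ records, the decomposition used by Liu (2025) reads

$$
\frac TK\,\mathbb E_{g\sim\pi,\,u\sim\nu}\,\mathsf{kl}(h_g(u))=I(g;W)+\mathsf D_T(\pi,\nu).
$$

Bounding $I(g;W)$ by $\log|\mathcal G|$ gives $r_2^2\le2K(\log|\mathcal G|+\kappa)/T$, which is the rate (1). The radius can be much smaller, because a small mismatch can force the mutual information to be small too.

## 3 Minimax Suboptimality for Every Head Class

### 3.1 A Lower Bound via Mutual Information

**Theorem 1.** *If $L\ge C\log(MTK)$, then every head class satisfies*

$$
S^*(T)\ \ge\ c\left(\frac{\varepsilon_1(T)}{\log^2(MT)}+r_1(T,\kappa)\right).
$$

The first term is the cost of learning the heads. The second is the cost of the representation.

In the hard instance, each representation marks one random arm in each context, and only the arm marked by $\theta^*$ carries a signal. A learner who has not identified $\theta^*$ finds this arm about $T/K$ times per task. These plays yield too little evidence to single out one of $e^L$ representations. To handle adaptivity, we pass to a pure-noise environment. There the transcript carries almost no information about the marks of a typical representation.

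### 3.2 An Upper Bound via Noise Injection

**Theorem 2.** *Every head class satisfies*

$$
S^*(3T)\ \le\ Ck\big(\varepsilon_1(T)+\sqrt k\,r_1(T,\kappa)\big).
$$

For fixed $k$, Theorems 1 and 2 match up to a logarithmic factor and a factor of three in the horizon. The number of arms, the number of tasks and the size of $\Theta$ enter the rate only through the detection radius.

The algorithm has three stages.

1. **Screen.** Explore uniformly. Test whether each candidate embedding spans the rewards, using combinations of arms whose mean reward would then be zero. Keep the candidate with the least evidence against it.
2. **Fit.** Explore with an optimal design for the selected embedding, and estimate the rewards of the arms in that design.
3. **Extrapolate.** Use the embedding to predict the rewards of the other arms.

Uniform exploration is never used to estimate a head. This is why $K$ does not multiply $\varepsilon_1$.

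The main difficulty is in the first stage. The mismatch controls only the expected value of a log-likelihood ratio, whereas comparing $e^L$ candidates requires an exponential lower tail. We obtain one by averaging a likelihood ratio over random replacements of records by pure noise. This costs only a factor of three in the signal (Lemma 10).

## 4 Minimax Regret and Explicit Rates

### 4.1 From Suboptimality to Regret

Running the three stages on shrinking sets of arms gives a regret bound.

**Theorem 3.** *Let $\delta\ge1/T$ satisfy*

$$
\sqrt k\,\varepsilon_2(n)+k\,r_2(n,\kappa)\le\delta\sqrt{T/n}\qquad\text{for all } 2\le n\le T.
$$

*Then $R^*(T)\le C\delta\log T$.*

This bound uses the $L_2$ quantities, and Theorem 1 uses the $L_1$ quantities. We do not claim that they agree for every class. They do agree for the classes below, as the next lemma helps to show.

**Lemma 4.** *(a) Every head class satisfies*

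$$
r_2(T,\kappa)^2\le K\varepsilon_2(\lfloor T/2\rfloor)^2+4K\kappa/T.
$$

*(b) If every $h_g$ is within $\eta$, in supremum norm, of a fixed linear space of dimension $p$, then*

$$
r_2(T,\kappa)^2\le\eta^2+\frac{4K}{T}\big(\kappa+\sqrt{p\kappa}\big).
$$

For fixed $k$, part (a) recovers (1). Part (b) shows that the radius tends to zero as $M\to\infty$ whenever the responses form a totally bounded set in supremum norm.

### 4.2 Rates for Sparse, Parity and Smooth Heads

Let $k=2$, let $\mathcal V$ be the $\ell_1$ ball, and consider heads $g(z)=(1,\gamma(z))$.

**Theorem 5.** *Let $L\ge C\log(MTK)$ and $T\ge K(1+\kappa)$. Up to logarithmic factors, both $S^*(T)$ and $R^*(T)$ have the following orders.*

*(a) Sparse heads. Let $\gamma(z)=\langle w,z\rangle$ on $[-1,1]^p$, with $\|w\|_0\le s\le p$ and $\|w\|_1\le1$. For $T\ge Ks^3$, the order is*

$$
\sqrt{\frac sT}+\sqrt{\frac KT\Big(\kappa+\min\{s,\sqrt{p\kappa}\}\Big)}.
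$$

*(b) Parity heads. Let $\gamma(z)=\pm\prod_{j\in U}z_j$ on $\{\pm1\}^b$, with $U\subseteq[b]$. For $T\ge Kb$ and $M\le2^{b/2}L$, the order is*

$$
\sqrt{K(b+\kappa)/T}.
$$

*(c) Smooth heads. Let $\gamma$ range over the unit $\beta$-Hölder ball on $[0,1]^d$. With constants depending on $\beta$ and $d$, the order is*

$$
T^{-\frac{\beta}{2\beta+d}}+\Big(\frac{K\sqrt\kappa}{T}\Big)^{\frac{2\beta}{4\beta+d}}+\sqrt{\frac{K\kappa}{T}}.
$$

The three classes behave differently when $K$ is large. For sparse heads, the pooled rate is optimal until $M\approx pL/s^2$. The known-representation rate is reached only at $M\approx K^2pL/s^2$. Sparsity therefore removes the polynomial dependence on $p$ from the samples per task, but not from the number of tasks.

For parities, a head has only $b+1$ bits, yet (1) remains optimal for exponentially many tasks. Every class that contains the parity heads inherits this lower bound.

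For smooth heads, detection is polynomially faster than estimation. The first term dominates once $T$ exceeds a polynomial in $K$ and $\kappa$. The representation then has no leading-order cost, even when $M=1$.

## 5 Conclusion

The cost of exploring under an unknown shared representation is a detection radius of the head class. This characterizes the minimax suboptimality for every head class, and it gives the minimax regret for sparse, parity and Hölder heads.

Our upper bounds assume known context distributions, lose a polynomial factor in $k$, and are not computationally efficient. The lower bound also applies when the context distributions are unknown. A characterization of regret for every head class remains open.

## Appendix A: Related Work

**Multi-task bandits.** Most work assumes a linear representation and linear heads (Yang et al., 2021; Hu et al., 2021; Duong et al., 2026; Lin and Moothedath, 2026). Yang et al. (2022) obtain the optimal rate on the Euclidean ball for diverse tasks. Hu et al. (2021) conjecture that their ambient factor is necessary in a model that allows adversarial action sets. Our contexts are stochastic, and we do not address that conjecture. The closest work on general representation classes is Lu et al. (2022). Their upper bound allows arbitrary contexts, and its per-task term keeps the eluder dimension for every $M$.

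**Detection versus estimation.** The gap between detection and estimation rates is classical (Baraud, 2002; Ingster and Suslina, 2003). Our calculations for particular classes adapt that theory to a divergence budget that may be small. Foster et al. (2019), building on Kong and Valiant (2018), exploit the gap to select among nested linear models in contextual bandits. Maximizing information under a divergence constraint is also the subject of covert communication (Wang et al., 2016). Our contribution is the reduction in both directions between multi-task exploration and detection.

**Information-theoretic tools.** Decoupling by mutual information is due to Russo and Zou (2016) and Xu and Raginsky (2017). We use the per-coordinate form of Bu et al. (2020), in an argument related to channel resolvability (Han and Verdú, 1993). The sum of information and mismatch appears in Wu et al. (2020) and, for meta-learning, in Liu (2025). Lemma 9 is a case of reverse hypercontractivity (Mossel et al., 2013), which J. Liu et al. (2020) applied to converses in hypothesis testing. The first step of Lemma 10 follows the construction of growth-optimal e-values (Grünwald et al., 2024). Selection by pairwise tests follows Birgé (2006), and extrapolation from an optimal design follows Lattimore et al. (2020).

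## Appendix B: Supporting Lemmas

**Lemma 6** (Kiefer and Wolfowitz, 1960). *Every nonempty compact $V\subset\mathbb R^k$ carries a finitely supported distribution $\rho$ with the following property. The matrix $\Sigma=\mathbb E_\rho vv^\top$ has $V$ in its range, and $v^\top\Sigma^\dagger v\le k$ for all $v\in V$.*

By Cauchy–Schwarz, such a distribution satisfies, for all $w$ and $q\in\{1,2\}$,

$$
\max_{v\in V}|\langle v,w\rangle|^q\le k\,\mathbb E_\rho|\langle v,w\rangle|^q. \tag{3}
$$

The case $q=1$ follows from $q=2$ by bounding one factor on the right by the maximum.

**Lemma 7** (Selection). *Suppose each of $M$ tasks supplies $T$ independent inputs from a known distribution, with labels of mean $f_i$. Let $\|\cdot\|_q$ be the $L_q$ norm under a uniformly random task and its input. Given at most $e^L$ fixed candidates $f^j$ with values in $[-1,1]$, one can select $\hat f$ among them so that*

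$$
\mathbb E\|\hat f-f\|_q^q\le C\min_j\|f^j-f\|_q^q+C\min\{1,L/(MT)\}^{q/2}.
$$

*Proof.* Errors are at most $2$, so we may assume $L\le MT$.

For $q=1$ we use the minimum distance rule (Devroye and Lugosi, 2001). For each function $\sigma=\operatorname{sign}(f^j-f^l)$, let $\hat m(\sigma)$ be the sample mean of $\sigma$ times the label. By Hoeffding's lemma and (2), $\zeta=\max_\sigma|\hat m(\sigma)-\langle\sigma,f\rangle|$ has mean at most $C\sqrt{L/(MT)}$. Choose $\hat f$ to minimize $\max_\sigma|\hat m(\sigma)-\langle\sigma,\hat f\rangle|$. Taking $\sigma=\operatorname{sign}(\hat f-f^l)$ gives $\|\hat f-f^l\|_1\le2\|f^l-f\|_1+2\zeta$ for every $l$.

For $q=2$ we use least squares. The excess loss $X=(f^j-y)^2-(f-y)^2$ of one sample has $|X|\le4$ and $\mathbb EX^2\le16\,\mathbb EX$. Hence $\mathbb Ee^{-X/32}\le e^{-\mathbb EX/64}$. By independence and (2),

$$
\mathbb E\|\hat f-f\|_2^2\le2\min_j\|f^j-f\|_2^2+64L/(MT).\qquad\blacksquare
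$$

For $\lambda\in(0,1]$, let $\lambda\nu$ be the design obtained by replacing each probe $(z,v)$ with $(z,\lambda v)$.

**Lemma 8** (Scaling). *The following hold for every $\kappa>0$ and $q\in\{1,2\}$.*

*(i) If $\hat h_j$ is the posterior mean of $h_g$ after $j$ records, then*

$$
\mathsf D_T(\pi,\nu)=\frac1K\sum_{j=0}^{T-1}\mathbb E\,\mathbb E_{u\sim\nu}\,\mathsf{kl}(\hat h_j(u)).
$$

*(ii) $r_q(T,\kappa)\ge\min\{1,\sqrt{K\kappa/T}\}$.*

*(iii) $r_q(T,A\kappa)\le\sqrt A\,r_q(T,\kappa)$ for all $A\ge1$.*

*(iv) For all $\pi$ and $\nu$,*

$$
\mathsf D_T(\pi,\nu)\ge\kappa\left(\frac{\mathbb E_\pi\|h_g\|_{q,\nu}^q}{r_q(T,\kappa)^q}-1\right).
$$

*Proof.* Part (i) is the chain rule, since each new probe is independent of $g$ and of the earlier records.

For (ii), the single probe $(z,tv_0)$ has response $t$ and mismatch $(T/K)\mathsf{kl}(t)\le Tt^2/K$.

For (iii), the experiment with design $\lambda\nu$ is obtained by flipping each label independently with probability $(1-\lambda)/2$. Its posterior mean response is $\lambda\,\mathbb E[\hat h_j\mid\text{first } j \text{ flipped records}]$. Part (i), convexity and $\mathsf{kl}(\lambda t)\le\lambda^2\mathsf{kl}(t)$ give $\mathsf D_T(\pi,\lambda\nu)\le\lambda^2\mathsf D_T(\pi,\nu)$. Take $\lambda=A^{-1/2}$.

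For (iv), write $s^q=\mathbb E_\pi\|h_g\|_{q,\nu}^q$ and $r=r_q(T,\kappa)$. The claim is trivial if $s\le r$. Otherwise $\mathsf D_T>\kappa$, and (iii) gives $s\le r\sqrt{\mathsf D_T/\kappa}$. Thus $\mathsf D_T\ge\kappa(s/r)^2\ge\kappa(s/r)^q$. $\blacksquare$

Let $\mathsf N$ be the Markov kernel that keeps a record with probability $1/3$ and otherwise replaces it with a fresh draw from $Q$. It preserves $Q$. It sends $P_g$ to the law $P'_g$ whose labels have mean $h_g/3$.

**Lemma 9** (Noise injection). *For every head $g$ and every positive function $F$ of $T$ records,*

$$
\mathbb E_{P_g^{\otimes T}}\Big[\frac1{\mathsf N^{\otimes T}F}\Big]\le\exp\big(-\mathbb E_{(P'_g)^{\otimes T}}\log F\big).
$$

*Proof.* Write $\mathbb E$ and $\mathbb E'$ for expectations under $P_g$ and $P'_g$. First consider one record. Since $P'_g\le\frac43Q$, we have $\mathsf N(\omega,\cdot)\ge\frac23Q\ge\frac12P'_g$. Therefore $\mathsf N=\frac12P'_g+\frac12\mathsf N'$ for a Markov kernel $\mathsf N'$ that also sends $P_g$ to $P'_g$.

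By homogeneity, assume $\mathbb E'F=1$, and put $\xi=\mathsf N'F$. Then $\mathbb E\xi=1$ and $\mathsf NF=(1+\xi)/2$. Jensen's inequality gives $\mathbb E\log\xi\ge\mathbb E'\log F$. For all $\xi>0$,

$$
\frac2{1+\xi}\le1-\log\xi+\frac{\xi-1}2 .
$$

Indeed, the right side minus the left vanishes at $1$ and has derivative $(\xi^3+\xi-2)/(2\xi(1+\xi)^2)$. Taking expectations gives

$$
\mathbb E[1/\mathsf NF]\le1-\mathbb E'\log F\le e^{-\mathbb E'\log F}.
$$

For more records, let $G(\omega_1,\omega')$ be the result of applying $\mathsf N$ to the first argument of $F$ only. Induction, Hölder's inequality and the one-record case give, in that order,

$$
\mathbb E\frac1{\mathsf N^{\otimes T}F}
\le\mathbb E_{\omega_1}\exp\Big(\mathbb E'_{\omega'}\log\frac1G\Big)
\le\exp\Big(\mathbb E'_{\omega'}\log\mathbb E_{\omega_1}\frac1G\Big)
\le e^{-\mathbb E'\log F}.\qquad\blacksquare
$$

**Lemma 10** (Test statistic). *Fix a design $\nu$ and $q\in\{1,2\}$, and let $r=r_q(T,\kappa)$. There is a positive function $\mathsf E$ of $T$ records such that $\mathbb E_{Q^{\otimes T}}\mathsf E=1$ and, for every $g\in\mathcal G$,*

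$$
\mathbb E_{P_g^{\otimes T}}[1/\mathsf E]\le e^{-\Gamma(g)},\qquad
\Gamma(g)=\kappa\left(\frac{\|h_g\|_{q,\nu}^q}{(3r)^q}-1\right).
$$

*Proof.* Consider the closed convex hull of the pairs $((P'_g)^{\otimes T},\Gamma(g))$. It is compact and finite-dimensional. By Lemma 8(iv), applied to the design $\frac13\nu$, the continuous function

$$
(P,\Gamma)\mapsto D(P\|Q^{\otimes T})-\Gamma
$$

is nonnegative on it. Let $(P^\circ,\Gamma^\circ)$ be a minimizer, and let $F=dP^\circ/dQ^{\otimes T}$, which is at least $(2/3)^T$. The derivative towards the pair of any head $g$ is nonnegative. This means

$$
\mathbb E_{(P'_g)^{\otimes T}}\log F-\Gamma(g)\ \ge\ D(P^\circ\|Q^{\otimes T})-\Gamma^\circ\ \ge\ 0 .
$$

Set $\mathsf E=\mathsf N^{\otimes T}F$. The first claim holds because $\mathsf N$ preserves $Q$. The second follows from Lemma 9. $\blacksquare$

## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 1

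Let $\kappa_0=\kappa/400$ and $r=r_1(T,\kappa_0)$. The assumption on $L$ ensures $M\kappa_0\ge1$. By Lemma 8, $r\ge r_1(T,\kappa)/20$ and $r\ge(MT)^{-1/2}$. Choose $\pi$ and $\nu$ with

$$
\mathsf D_T(\pi,\nu)\le\kappa_0,\qquad\mathbb E_\pi\|h_g\|_{1,\nu}\ge r/2.
$$

We may assume that $\nu$ is invariant under $v\mapsto-v$. Multiplying both $v$ and the label by a fair sign preserves the norms and cannot increase the mismatch.

**Step 1: the instance.** Let $n=\lfloor e^L\rfloor$. In every task, a context is a list $x=(u^j,c^j)_{j\in[n]}$ of independent entries. Here $u^j=(z^j,v^j)\sim\nu$ and $c^j$ is uniform on $[K]$. Representation $j$ is

$$
\psi_j(x)=z^j,\qquad\phi_j(x,a)=v^j\,\mathbf 1\{a=c^j\}.
$$

Draw the true index uniformly. Draw the heads $\mathbf g=(g_i)$ independently from $\pi$.

Fix a learner. After round $T$, draw one test context per task and apply the output policy to it. Let $\tau$ list all actions and rewards, including the test actions. Let $C_j$ collect the $j$th entries of all contexts, including the test contexts.

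Write $\mathbb E_0$ for expectation when all rewards are fair labels. Relative to this environment, representation $j$ with heads $\mathbf g$ has likelihood ratio

$$
\ell_{\mathbf g}(\tau,C_j)=\prod_{i\le M,\,t\le T}\Big(1+y_{i,t}\,h_{g_i}(u^j_{i,t})\,\mathbf 1\{a_{i,t}=c^j_{i,t}\}\Big).
$$

Let $\ell=\mathbb E_{\mathbf g}\ell_{\mathbf g}$. Let $\bar\Delta_{\mathbf g}(\tau,C_j)\in[0,1]$ be the average gap of the test actions. With $B=e^{L/4}$, define

$$
F=\mathbf 1\{\ell\le B\}\;\mathbb E_{\mathbf g}\big[\ell_{\mathbf g}\bar\Delta_{\mathbf g}\big]\in[0,B].
$$

The learner's expected suboptimality is at least $\frac1n\sum_j\mathbb E_0F(\tau,C_j)$.

**Step 2: decoupling.** Under $\mathbb E_0$, the $C_j$ are independent. Therefore

$$
\sum_jI(C_j;\tau)\le I(C_1,\dots,C_n;\tau)\le M(T+1)\log(2K),
$$

where the last expression bounds the entropy of $\tau$. Let $C_0$ be a copy of $C_1$ that is independent of everything else. Pinsker's and Jensen's inequalities give

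$$
\frac1n\sum_j\mathbb E_0F(\tau,C_j)\ \ge\ \mathbb E_0F(\tau,C_0)-B\sqrt{\frac{M(T+1)\log(2K)}{2n}} .
$$

Since $L\ge C\log(MTK)$ and $r\ge(MT)^{-1/2}$, the last term is at most $r/16$.

**Step 3: the decoupled game.** The density $\ell_{\mathbf g}(\tau,C_0)$ defines a game whose rewards are generated by $C_0$, which the learner never sees. Write $\mathbb E_1$ for expectation in this game.

Each action hits the marked arm with probability $1/K$, independently of the past and of the current probe. Record the probe on a hit and $\bot$ otherwise, together with the reward. Given the heads, the records of task $i$ have law $P_{g_i}^{\otimes T}$, independently across tasks. Their marginal law is $P=(\mathbb E_\pi P_g^{\otimes T})^{\otimes M}$, and $\ell=dP/dQ^{\otimes MT}$.

By the symmetry of $\nu$, each test action has expected reward zero. The optimal arm has expected reward $\|h_{g_i}\|_{1,\nu}/2$. Thus

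$$
\mathbb E_0F(\tau,C_0)=\tfrac12\,\mathbb E_1\big[w\,\mathbf 1\{\ell\le B\}\big],\qquad w=\frac1M\sum_i\|h_{g_i}\|_{1,\nu}. \tag{4}
$$

**Step 4: removing the truncation.** The negative part of $\log\ell$ has mean at most $1$ under $P$. Hence $\mathbb E_P(\log\ell)_+\le M\kappa_0+1$. By Markov's inequality, $\alpha=P(\ell>B)\le1/50$.

Suppose $\alpha>0$. Draw heads from their conditional law given $\ell>B$, and generate fresh records from them. The law $\tilde P$ of these records satisfies $\tilde P\le P/\alpha$. It follows that

$$
D(\tilde P\|Q^{\otimes MT})\le\log\frac1\alpha+\frac{M\kappa_0+1}\alpha\le\frac{3M\kappa_0}\alpha .
$$

Let $\bar\pi$ be the average over $i$ of the conditional laws of $g_i$. Divergence from a product measure is superadditive and convex, so $\mathsf D_T(\bar\pi,\nu)\le3\kappa_0/\alpha$. Lemma 8(iii) gives $\mathbb E_1[w\mid\ell>B]\le r\sqrt{3/\alpha}$. Consequently

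$$
\mathbb E_1\big[w\,\mathbf 1\{\ell>B\}\big]\le r\sqrt{3\alpha}\le r/4,
$$

which also holds when $\alpha=0$. Since $\mathbb E_1w\ge r/2$, the quantity (4) is at least $r/8$. With Step 2, this proves

$$
S^*(T)\ge r/16\ge c\,r_1(T,\kappa). \tag{5}
$$

**Step 5: the estimation term.** Every single-task problem with a known representation has a learner with worst-case suboptimality at most $S^*(T)$. To see this, fix a prior on heads. Place the real task at a random position among $M-1$ simulated tasks drawn from that prior, and run a minimax $M$-task learner. The Bayes suboptimality is at most $S^*(T)$. The minimax theorem applies because there are finitely many deterministic learners.

Now fix a design $\nu$ and let $J=\lceil\log_2(MT)\rceil$. We estimate $h_g$ by $J$ stages of bisection. For each probe $u=(z,v)$, keep an interval, initially $[-1,1]$, with midpoint $m(u)$.

In each stage, consider the problem with contexts $u\sim\nu$ and encoder $\psi(u)=z$. Arm 1 has embedding $v$, and every other arm has embedding $m(u)v_0$. This problem can be simulated from $T$ labelled probes. Run the single-task learner. Keep the upper half of the interval where its policy chooses arm 1, and the lower half elsewhere.

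If $h_g(u)$ lies outside the final interval, then its nearer endpoint was set by a wrong decision. The gap of that decision equals the distance from $h_g(u)$ to the interval. Returning the final midpoints therefore gives

$$
\varepsilon_1(JT)\le2^{-J}+J\,S^*(T).
$$

Finally, $\varepsilon_1(T)\le4J\varepsilon_1(JT)$. Mix $\nu$, with weight $1/(2J)$, with a probe that has $v=0$. An optimal estimator from $JT$ draws of this mixture has $L_1(\nu)$ risk at most $2J\varepsilon_1(JT)$. With probability at least $1/2$, at most $T$ of the draws come from $\nu$. Conditioning on this event at most doubles the risk, and the conditioned sample can be simulated from $T$ labelled probes.

By Lemma 8(ii) and (5), $2^{-J}\le r_1(T,\kappa)\le CS^*(T)$. Hence $\varepsilon_1(T)\le CJ^2S^*(T)$. Together with (5), this proves the theorem. $\blacksquare$

### C.2 Proof of Theorem 2

We prove a statement that will also give Theorem 3.

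**Lemma 11.** *Fix $q\in\{1,2\}$ and nonempty sets $A_i(x)\subseteq[K]$. In $3T$ rounds, playing only arms in these sets, a learner can produce estimates $\tilde f_i$ with*

$$
\Big(\frac1M\sum_i\mathbb E\max_{a\in A_i(x)}|\tilde f_i(x,a)-f_i(x,a)|^q\Big)^{1/q}
\le Ck^{1/q}\big(\varepsilon_q(T)+\sqrt k\,r_q(T,\kappa)\big).
$$

*The expectation is over the data and a fresh $x\sim\mu_i$.*

*Proof.* Write $r=r_q(T,\kappa)$. For $\theta=(\psi,\phi)$, define the approximation error

$$
d_i^\theta(x)=\min_{w\in\mathbb R^k}\ \max_{a\in A_i(x)}|f_i(x,a)-\langle\phi(x,a),w\rangle|.
$$

**Step 1: constructing records.** In each of the first $T$ rounds, each task draws $a^\circ$ uniformly from $[K]$. It plays $a^\circ$ if $a^\circ\in A_i(x)$, and any arm of $A_i(x)$ otherwise.

Fix an ordered pair $\theta=(\psi,\phi)$, $\theta'=(\psi',\phi')$. For each task and context, let

$$
V=\Big\{\sum_{a\in A_i(x)}\alpha_a\phi'(x,a):\ \|\alpha\|_1\le1,\ \sum_{a\in A_i(x)}\alpha_a\phi(x,a)=0\Big\}\subseteq\mathcal V .
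$$

Let $\rho$ be the distribution on $V$ from Lemma 6. Turn each round, with reward $y$, into a record as follows.

- Draw $v\sim\rho$, and fix a vector $\alpha$ that represents it.
- Draw an arm $a'\in A_i(x)$ and a sign $\sigma$ with $\mathbb E[\sigma\mathbf 1\{a'=a\}]=\alpha_a$ for every $a$. Any leftover mass $1-\|\alpha\|_1$ goes to a fixed arm with a fair sign.
- If $a^\circ=a'$, record the probe $(\psi'(x),v)$ with label $\sigma y$. Otherwise record $\bot$ with a fresh fair label.

The event $a^\circ=a'$ has probability $1/K$ and is independent of $(x,v,a',\sigma)$. The law $\nu_i^{\theta,\theta'}$ of the probe is known. Given $x$, $v$ and this event, the label has mean $\sum_a\alpha_af_i(x,a)$.

If $\theta=\theta^*$, this mean is zero, so the records have law $Q^{\otimes T}$. If $\theta'=\theta^*$, it equals $\langle v,g_i(\psi^*(x))\rangle$, so the records have law $P_{g_i}^{\otimes T}$. In the second case, linear programming duality gives

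$$
d_i^\theta(x)=\max_{v\in V}|\langle v,g_i(\psi^*(x))\rangle|.
$$

By (3),

$$
\mathbb E_x\,d_i^\theta(x)^q\le k\,\|h_{g_i}\|^q_{q,\nu_i^{\theta,\theta^*}}. \tag{6}
$$

**Step 2: screening.** Let $Z(\theta,\theta')$ be the sum over tasks of the logarithms of the statistics from Lemma 10, for the designs $\nu_i^{\theta,\theta'}$. Select

$$
\hat\theta=(\hat\psi,\hat\phi)\in\arg\min_\theta\max_{\theta'}Z(\theta,\theta').
$$

Define

$$
\Gamma(\theta)=\kappa\sum_i\left(\frac{\|h_{g_i}\|^q_{q,\nu_i^{\theta,\theta^*}}}{(3r)^q}-1\right).
$$

For a fixed pair, the records of different tasks are independent. Lemma 10 therefore gives $\mathbb Ee^{Z(\theta^*,\theta')}=1$ and $\mathbb Ee^{\Gamma(\theta)-Z(\theta,\theta^*)}\le1$ for all $\theta,\theta'$. The selection rule ensures $Z(\hat\theta,\theta^*)\le\max_{\theta'}Z(\theta^*,\theta')$. By (2),

$$
\mathbb E\,\Gamma(\hat\theta)\le\mathbb E\max_\theta\big[\Gamma(\theta)-Z(\theta,\theta^*)\big]+\mathbb E\max_{\theta'}Z(\theta^*,\theta')\le2L .
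$$

Since $L=M\kappa$, inequality (6) yields

$$
\frac1M\sum_i\mathbb E\,d_i^{\hat\theta}(x)^q\le3k(3r)^q. \tag{7}
$$

**Step 3: fitting.** Apply Lemma 6 to $\{\hat\phi(x,a):a\in A_i(x)\}$. This gives a distribution $p_{i,x}$ on $A_i(x)$ with second-moment matrix $\Sigma_{i,x}$. Play $a\sim p_{i,x}$ for $2T$ rounds.

For each $\theta\in\Theta$ and each task, the law of $(\psi(x),\phi(x,a))$ is a known design. Apply a minimax estimator for that design to the first $T$ of these rounds, and clip it to $[-1,1]$. This produces one candidate for $(f_1,\dots,f_M)$ per $\theta$. The candidate for $\theta^*$ has expected $q$th-power error at most $\varepsilon_q(T)^q$.

Apply Lemma 7 to the last $T$ rounds. Its additive term is at most $Cr^q$ by Lemma 8(ii). The selected candidate thus satisfies

$$
\frac1M\sum_i\mathbb E\,\mathbb E_{a\sim p_{i,x}}|\hat f_i(x,a)-f_i(x,a)|^q\le C\big(\varepsilon_q(T)^q+r^q\big). \tag{8}
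$$

**Step 4: extrapolation.** Fix $i$ and $x$, and drop them from the notation. For a function $\xi$ on $A$, define

$$
(\Pi\xi)(a)=\mathbb E_{a'\sim p}\big[\hat\phi(a)^\top\Sigma^\dagger\hat\phi(a')\,\xi(a')\big],
$$

and set $\tilde f=\Pi\hat f$. By Lemma 6, the kernel is at most $k$ in absolute value and has second moment at most $k$ under $p$. Hence $\|\Pi\xi\|_\infty\le k^{1/q}\|\xi\|_{L_q(p)}$ for both values of $q$. Moreover, $\Pi$ fixes every linear function of $\hat\phi$.

Write $f$ as such a linear function plus a remainder $\xi$ with $\|\xi\|_\infty=d^{\hat\theta}$. Then $\tilde f-f=\Pi(\hat f-f)+\Pi\xi-\xi$, so

$$
\|\tilde f-f\|_\infty\le k^{1/q}\|\hat f-f\|_{L_q(p)}+(1+\sqrt k)\,d^{\hat\theta}.
$$

Combining this with (7) and (8) proves the lemma. $\blacksquare$

For Theorem 2, take $q=1$ and $A_i(x)=[K]$, and output the greedy policies of the $\tilde f_i$. The gap of a greedy arm is at most twice the largest estimation error at that context. $\blacksquare$

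## Appendix D: Proofs for Section 4

### D.1 Proof of Theorem 3

Let $t_j=2^{1-j}$, and let $J$ be the first index $j\ge0$ with $t_j\le\delta$. Then $J\le C\log T$. Start from $A_i^0(x)=[K]$.

In phase $j<J$, run Lemma 11 with $q=2$ on the sets $A_i^j$, with $T$ replaced by

$$
n_j=\max\{2,\lceil T\delta/t_j\rceil\}\le T.
$$

Let $A_i^{j+1}(x)$ consist of the arms of $A_i^j(x)$ whose estimate is within $t_j/4$ of the largest estimate in that set. After the last phase, play any arm of $A_i^J(x)$. Stop whenever the horizon is reached.

Let $E_j(i,x)$ be the largest estimation error on $A_i^j(x)$ in phase $j$. Below, $i$ is uniform and $x\sim\mu_i$. Lemma 11, applied conditionally on the earlier phases, gives

$$
\mathbb E E_j^2\le C\delta^2T/n_j\le C\delta t_j .
$$

Suppose $E_l\le t_l/8$ for all $l<j$. By induction, $A_i^j(x)$ then contains an optimal arm, and all its arms have gap at most $t_j$. If the first violation occurs at some $l<j$, then $A_i^j(x)\subseteq A_i^l(x)$, so the gaps are at most $t_l$. In both cases,

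$$
\max_{a\in A_i^j(x)}\Delta_i(x,a)\le t_j+\sum_{l<j}t_l\mathbf 1\{E_l>t_l/8\}\le t_j+64\sum_{l<j}\frac{E_l^2}{t_l}.
$$

The right side has mean at most $t_j+CJ\delta$. Since $n_jt_j\le T\delta+2t_j$, the expected average regret is at most

$$
\frac1T\sum_{j<J}3n_jt_j+\delta+CJ\delta\ \le\ C\delta\log T.\qquad\blacksquare
$$

### D.2 Proof of Lemma 4

Fix $\pi,\nu$ with $\mathsf D_T(\pi,\nu)\le\kappa$, and let $m=\lfloor T/2\rfloor$. Norms and inner products are in $L_2(\nu)$. The posterior means form a martingale, so $\mathbb E\|\hat h_j\|^2$ is nondecreasing in $j$. Lemma 8(i) and $\mathsf{kl}(t)\ge t^2/2$ give

$$
B:=\mathbb E\|\hat h_m\|^2\le4K\kappa/T .
$$

(a) We have $\mathbb E\|h_g\|^2=B+\mathbb E\|h_g-\hat h_m\|^2$. The last term is $K$ times the Bayes risk under the diluted design, in which a blank is a probe with $v=0$. That Bayes risk is at most $\varepsilon_2(m)^2$.

(b) Let $\Pi$ be the orthogonal projection onto the linear space. Let $(b_l)$ be an orthonormal basis of that space, extended by $b_l(\bot)=0$. Define

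$$
S=\sum_lb_l\sum_{j\le m}y_jb_l(u_j),\qquad n=\frac mK,\qquad\rho=\mathbb E\|\Pi h_g\|^2 .
$$

Then $\mathbb E[S\mid g]=n\Pi h_g$ and $\mathbb E\|S\|^2\le n^2\rho+np$. Since $S$ depends only on the first $m$ records,

$$
n\rho=\mathbb E\langle S,h_g\rangle=\mathbb E\langle S,\hat h_m\rangle\le\sqrt{B(n^2\rho+np)} .
$$

Using $m\ge T/3$, we obtain

$$
\rho\le B+\sqrt{Bp/n}\le\frac{4K}T\big(\kappa+\sqrt{p\kappa}\big).
$$

Finally, $\mathbb E\|h_g\|^2\le\rho+\eta^2$. $\blacksquare$

### D.3 Proof of Theorem 5

Since $S^*\le R^*$, it suffices to bound $R^*$ from above and $S^*$ from below. We use three standard facts about the unit Hölder ball.

- Its metric entropy in supremum norm is $O(\eta^{-d/\beta})$.
- It lies within $O(m^{-\beta/d})$ of a space of piecewise polynomials of dimension $O(m)$.
- By the usual bump construction (Tsybakov, 2009), it realizes every pattern in $\{\pm t\}^m$ on $m$ points, for $t\asymp m^{-\beta/d}$.

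In case (c), put $a=K\sqrt\kappa/T\le1$ and $m_0=\lceil a^{-2d/(4\beta+d)}\rceil$.

**Upper bounds.** Let $N(\eta)$ be the size of a smallest $\eta$-net of the responses in supremum norm. Lemma 7 with one task gives

$$
\varepsilon_2(n)^2\le C\Big(\eta^2+\frac{1+\log N(\eta)}n\Big).
$$

For $n\le T$, this is $O(s\log(pT)/n)$ in case (a), $O(b/n)$ in case (b), and $O(n^{-2\beta/(2\beta+d)})$ in case (c). For $2\le n\le T$, Lemma 4 then bounds $r_2(n,\kappa)^2$, up to constants, by

$$
\begin{aligned}
&\text{(a)}\quad\frac Kn\Big(\kappa+\min\{s\log(pT),\sqrt{p\kappa}\}\Big),\\
&\text{(b)}\quad\frac Kn(\kappa+b),\\
&\text{(c)}\quad m_0^{-2\beta/d}+\frac Kn\big(\kappa+\sqrt{m_0\kappa}\big).
\end{aligned}
$$

Each of these bounds on $\varepsilon_2^2$ and $r_2^2$ is at most $T/n$ times its value at $n=T$. Theorem 3 gives the stated rates.

**Lower bounds.** We apply Theorem 1. Lemma 8(ii) supplies the term $\sqrt{K\kappa/T}$ in all three cases.

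Suppose the heads realize every pattern in $\{\pm t\}^m$ on $m$ probes. Shrinking $v$ lowers $t$ as needed, so Assouad's lemma (Tsybakov, 2009) gives $\varepsilon_1(T)\ge c\min\{t,\sqrt{m/T}\}$. Taking $m=s$ coordinate vectors and $t=1/s$ gives the first term in (a). Taking $m\asymp T^{d/(2\beta+d)}$ gives the first term in (c).

For the remaining terms, let $g,g'$ be independent draws from $\pi$. Bounding the KL divergence by the Rényi divergence of order two gives

$$
\mathsf D_T(\pi,\nu)\le\log\mathbb E\Big(1+\frac{\langle h_g,h_{g'}\rangle_\nu}K\Big)^T\le\log\mathbb E\exp\Big(\frac TK\langle h_g,h_{g'}\rangle_\nu\Big). \tag{9}
$$

(a) Let $z$ be uniform on $\{\pm1\}^p$ and let $v=(0,1)$. Form $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Independently in each block, give $w$ one nonzero entry $\pm t$, with uniform position and sign. Set

$$
\lambda=\min\{1,\sqrt{p\kappa/2}/s\},\qquad t^2=K\lambda/T.
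$$

Then $\|w\|_1=st\le1$. By (9),

$$
\mathsf D_T\le\frac{s(\cosh\lambda-1)}{\lfloor p/s\rfloor}\le\frac{2s^2\lambda^2}p\le\kappa .
$$

Khintchine's inequality gives $r_1(T,\kappa)^2\ge cst^2\ge c(K/T)\min\{s,\sqrt{p\kappa}\}$.

(b) Let $z$ and the head be uniform, and let $v=(0,t)$ with $t^2=Kb/(3T)$. Distinct parities are orthogonal, so (9) gives

$$
\mathsf D_T\le2^{-b}\big(\cosh(b/3)-1\big)\le2^{-b/2}\le\kappa.
$$

Hence $r_1(T,\kappa)\ge t$.

(c) Take the uniform design on $m_0$ points and the uniform prior on the patterns $\{\pm t\}^{m_0}$. Here $t$ is a sufficiently small constant multiple of $m_0^{-\beta/d}$. By (9),

$$
\mathsf D_T\le m_0\log\cosh\frac{Tt^2}{Km_0}\le\frac{T^2t^4}{2K^2m_0}\le\kappa .
$$

Hence $r_1(T,\kappa)\ge t\asymp a^{2\beta/(4\beta+d)}$. $\blacksquare$
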